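\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newcounter{hypH}
\newenvironment{hypH}{\refstepcounter{hypH}\begin{itemize}\item[{\bf H\arabic{hypH}}]}{\end{itemize}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sS}{\mathsf{S}_\star}
\newcommand{\ps}{{\pi_\star}}
\newcommand{\eps}{\varepsilon}
\newcommand{\teps}{\tilde\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tv}{\mathsf{tv}}
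\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Fast posterior concentration without sieves for generalized Bradley-Terry models in random environment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies Bayesian inference for the law of hidden i.i.d.\ strengths from $n$ comparisons between neighbours, each with $q$ possible outcomes. Le Corff, Lerasle and Vernet proved that the posterior concentrates at a slow rate $\eps_n$ in Kullback-Leibler risk, under a prior mass condition, a sieve condition and a uniform lower bound on the comparison kernel. Their theorem is improved in three ways. First, the same assumptions give the fast rate $\eps_n^2$, with no margin condition and no logarithmic loss. Second, the sieve condition can be dropped at the price of an additive term $\psi_n/n$, where $\psi_n=(\log n)^2\exp(2\sqrt{\log(q-1)\log n})$. Up to a power of $\log n$, this term is the minimax risk over all strength distributions for the least favourable kernel. Third, fast rates are obtained without the uniform lower bound, in particular for the Bradley-Terry model with unbounded strengths.
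\end{abstract}

\section{Introduction}
In a paired comparison model, each player $i$ has a strength $V_i$, and a game between $i$ and $j$ ends with outcome $x$ with a known probability $\K(x,V_i,V_j)$. The basic example is due to Zermelo \cite{Z} and to Bradley and Terry \cite{BT}. With strengths on the logarithmic scale, it reads
\begin{equation}\label{eq:BT}
\cX=\{0,1\},\qquad \K(1,v,w)=\varsigma(v-w),\qquad \varsigma(z)=(1+e^{-z})^{-1}.
\end{equation}
When each player has only a few games, individual strengths cannot be estimated. One may instead regard them as i.i.d.\ with an unknown law $\ps$, which is the random environment of \cite{SR,CDL}. Diel, Le Corff and Lerasle \cite{DLL} reduced the first rounds of a round-robin tournament to a chain in which the $i$-th observation depends only on the $i$-th and $(i+1)$-th hidden variables. They bounded the Kullback-Leibler risk of the maximum likelihood estimator by an entropy integral divided by $\sqrt n$.

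Le Corff, Lerasle and Vernet \cite{LLV} studied the posterior distribution in this chain. Their main result \cite[Theorem~3]{LLV} has three assumptions: $\K$ is bounded away from zero, the prior gives enough mass to a total variation ball of radius $\teps_n$ around $\ps$, and almost all of the prior lies in a sieve with entropy at most $n\eps_n^2$ at a scale $\eps_n\ge\teps_n$. The conclusion is that the posterior concentrates on distributions with risk $O(\eps_n)$. They remark that $\eps_n^2$ would follow from a margin condition, and leave this question open. No improvement of their theorem seems to have been published.

The present paper answers the question and weakens the assumptions. Let $q$ be the number of outcomes and set
\begin{equation}\label{eq:psi}
\psi_n=(\log n)^2\exp\Big(2\sqrt{\log(q-1)\,\log n}\Big)=n^{o(1)}.
\end{equation}
Theorem~\ref{th:main} gives the rate $\eps_n^2$ under the assumptions of \cite{LLV}. It also gives the rate $\teps_n^2+\psi_n/n$ with no sieve or entropy condition. The reason is that the laws of the observations form a small set, whatever the state space and however irregular the kernel. Theorem~\ref{th:minimax} shows that a single prior achieves the risk $\psi_n/n$ uniformly over all strength distributions, and that for some kernel no estimator improves on this by more than a power of $\log n$. Finally, Theorem~\ref{th:local} replaces the lower bound on $\K$ by a local condition. This condition always holds for \eqref{eq:BT} on $\bR$ and for the model with home advantage and ties used in the experiments of \cite{LLV}. Neither model is covered by \cite[Theorem~3]{LLV}.

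The closest results for other dependent models concern hidden Markov chains with finitely many states. Posterior rates for marginals of fixed dimension are proved in \cite{GR,V}. Leh\'ericy \cite{Le} obtained fast rates in Kullback-Leibler risk for a penalized maximum likelihood estimator, and \cite{ALR} treats penalized likelihoods for general processes. These last two works lose logarithmic factors and assume control of the complexity of the models.

The proofs follow the prior mass and testing scheme of \cite{GGV,GV07}, with two new ingredients. The first compares the risk with a Hellinger distance between blocks of arbitrary length. It is an analogue of classical inequalities for independent data \cite{WS,BM}. Its proof cuts the observations at stopping times, in the spirit of Ziv-Merhav parsing under decoupling conditions \cite{ZM,BGPR}. The second is an entropy bound. It starts from the operator representation of one-dependent processes \cite{dV}, and borrows the idea of projecting on a small subspace from Krylov model reduction \cite{An} and from the approximation of weighted automata \cite{BPP}.

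Section~\ref{sec:setting} defines the model and the losses. Section~\ref{sec:main} states the results and applies them to several priors. The appendices contain the main proofs.

\section{Setting}\label{sec:setting}
Let $\cX$ be a finite set with $q\ge2$ elements, and put $r=q-1$. Let $\cV$ be a measurable space and $\cP$ the set of all probability measures on $\cV$. The kernel $\K:\cX\times\cV^2\to[0,1]$ is measurable, known, and satisfies $\sum_x\K(x,v,w)=1$. Under $\bP_\pi$, the variables $V_i$ are i.i.d.\ with law $\pi$. Given them, the $X_i$ are independent with laws $\K(\cdot,V_i,V_{i+1})$. For a word $x\in\cX^m$, of length $|x|=m$, write
\[
p_\pi(x)=\bP_\pi(X_{1:m}=x)=\int\prod_{i=1}^m\K(x_i,v_i,v_{i+1})\,\pi^{\otimes(m+1)}(\mathrm dv),\qquad p_\pi(\emptyset)=1.
\]
The process $X$ is stationary and one-dependent: $(X_i)_{i<j}$ is independent of $(X_i)_{i>j}$. Hence, for all words $x,y$ and every letter $a$,
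\begin{equation}\label{eq:upper}
p_\pi(xay)\le p_\pi(x)p_\pi(y).
\end{equation}

The data $X_{1:n}$ are drawn from $\bP_\ps$, where $\ps\in\cP$ and $n\ge8$. The prior $\mu$ is a probability on a set $\Pi\subset\cP$, with a $\sigma$-field for which the maps $\pi\mapsto p_\pi(x)$ are measurable. The posterior is
\[
\mu(A|X_{1:n})=\frac1{D_n}\int_Ae^{-\Lambda_n(\pi)}\mu(\mathrm d\pi),\quad
\Lambda_n(\pi)=\log\frac{p_\ps(X_{1:n})}{p_\pi(X_{1:n})},\quad D_n=\int e^{-\Lambda_n(\pi)}\mu(\mathrm d\pi).
\]

Let $\KL_m(\pi,\pi')$ be the Kullback-Leibler divergence between the laws of $X_{1:m}$ under $\bP_\pi$ and $\bP_{\pi'}$. Deleting one observation gives $\KL_{m+m'+1}\ge\KL_m+\KL_{m'}$. By Fekete's lemma, the risk
\[
R_\pi(\pi')=\lim_{m\to\infty}\frac{\KL_m(\pi,\pi')}m=\sup_{m\ge1}\frac{\KL_m(\pi,\pi')}{m+1}
\]
is well defined in $[0,\infty]$. It is the risk of \cite{LLV}. Its Hellinger counterpart is the pseudometric
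\[
\sd(\pi,\pi')=\sup_{m\ge1}\frac{h_m(\pi,\pi')}{\sqrt{m+1}}\le1,\qquad
h_m^2(\pi,\pi')=\sum_{x\in\cX^m}\Big(\sqrt{p_\pi(x)}-\sqrt{p_{\pi'}(x)}\Big)^2.
\]
Since $h_m^2\le\KL_m\le(m+1)\KL(\pi,\pi')$,
\begin{equation}\label{eq:dR}
\sd^2(\pi,\pi')\le R_\pi(\pi')\le\KL(\pi,\pi').
\end{equation}
Both losses compare laws of observations, so identifiability of $\pi$ is neither needed nor claimed. The posterior is said to concentrate at rate $u_n$ if $\E_\ps[\mu(R_\ps>Cu_n|X_{1:n})]\to0$ for some constant $C$. The least number of closed $\sd$-balls of radius $\eps$, centred in $\cP$, that cover a set $A$ is denoted by $\sN(A,\sd,\eps)$, and likewise for the total variation distance. Constants denoted by $C$ may change from line to line.

\section{Posterior concentration rates}\label{sec:main}
\subsection{Main results}
The first assumption of \cite{LLV} is the following.
\begin{hypH}\label{H:low}
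There is $\nu>0$ such that $\K\ge\nu$ on $\cX\times\cV^2$.
\end{hypH}
It forces $q\le1/\nu$, and it gives, for all words $x,y$ and every letter $a$,
\begin{equation}\label{eq:lower}
p_\pi(xay)\ge\nu p_\pi(x)p_\pi(y),\qquad\text{hence}\qquad p_\pi(xy)\ge\nu p_\pi(x)p_\pi(y).
\end{equation}
Two further consequences of H\ref{H:low} are taken from \cite[Proposition~1 and Lemma~7]{LLV}. There is a constant $c_\nu$, depending only on $\nu$, such that for all $\pi,\pi'\in\cP$, all words $x,y$ and every letter $a$,
\begin{gather}
R_\pi(\pi')\le c_\nu\|\pi-\pi'\|_\tv^2,\label{eq:tv}\\
\Big|\log\frac{p_\pi(xya)}{p_\pi(xy)}-\log\frac{p_\pi(ya)}{p_\pi(y)}\Big|\le\nu^{-1}(1-\nu)^{|y|}.\label{eq:forget}
\end{gather}

To go beyond H\ref{H:low}, say that $\pi$ is \emph{$(\omega,\nu)$-minorized}, for $\omega,\nu\in(0,1]$, if some measurable set $I$ satisfies $\pi(I)\ge\omega$ and $\K\ge\nu$ on $\cX\times I^2$. The next proposition reverses the first inequality in \eqref{eq:dR}. It plays the role of the missing margin condition.

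\begin{proposition}\label{prop:margin}
Let $\ps,\pi\in\cP$ and $\eps>0$ satisfy $\sd(\ps,\pi)\le\eps$. The inequalities
\begin{equation}\label{eq:margin}
\E_\ps\big[e^{\Lambda_m(\pi)/\Gamma}\big]\le e^{1+11m\eps^2}\quad(m\ge1),\qquad R_\ps(\pi)\le11\,\Gamma\eps^2
\end{equation}
hold in each of the following cases.
\begin{itemize}
\item[(a)] H\ref{H:low} holds and $\Gamma=2\log(2/\nu)$. Thus $\sd^2(\ps,\pi)\le R_\ps(\pi)\le22\log(2/\nu)\,\sd^2(\ps,\pi)$.
\item[(b)] The law $\pi$ is $(\omega,\nu)$-minorized, $\eps\le1$ and $\Gamma\ge C\log(e/\eps)$, where $C$ depends only on $(\omega,\nu)$.
\end{itemize}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:margin}.
\end{proof}

The second proposition bounds the entropy of the whole set $\cP$.

\begin{proposition}\label{prop:entropy}
Let $0<\eps\le1/e$ and $L=\log(1/\eps)$.
\begin{itemize}
\item[(a)] Under H\ref{H:low}, $\log\sN(\cP,\sd,\eps)\le CL^2\exp(2\sqrt{2L\log r})$, where $C$ depends only on $\nu$.
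\item[(b)] For every kernel, $\log\sN(\cP,\sd,\eps)\le CL^3\exp(4\sqrt{2L\log r})$, where $C$ depends only on $q$.
\end{itemize}
At $\eps=n^{-1/2}$, these bounds are at most $C\psi_n$ and $C\psi_n^2$ respectively.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:entropy}.
\end{proof}

Put $\sS(\eps)=\{\pi\in\Pi:\|\pi-\ps\|_\tv\le\eps\}$. The second assumption of \cite{LLV} is split here into its prior mass part and its sieve part. The sets involved are assumed measurable.
\begin{hypH}\label{H:mass}
$n\teps_n^2\to\infty$ and, for large $n$, $\mu(\sS(\teps_n))\ge e^{-c_1n\teps_n^2}$.
\end{hypH}
\begin{hypH}\label{H:sieve}
There are $\eps_n\ge\teps_n$ and $\Pi_n\subset\Pi$ such that, for large $n$, $\log\sN(\Pi_n,\|\cdot\|_\tv,\eps_n)\le n\eps_n^2$ and $\mu(\Pi_n^c)\le e^{-c_2n\teps_n^2}$.
\end{hypH}

\begin{theorem}\label{th:main}
Suppose that $\K$ satisfies H\ref{H:low}.
\begin{itemize}
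\item[(a)] There is a constant $C$, depending only on $\nu$, with the following property. For every prior $\mu$, every $\ps\in\cP$, every $n\ge8$ and every $t\ge\psi_n/n$ such that
\begin{equation}\label{eq:mass}
\mu\big(\pi:\sd^2(\ps,\pi)\le t\big)\ge e^{-nt},
\end{equation}
one has
\[
\E_\ps\big[\mu(R_\ps>Ct\,|\,X_{1:n})\big]\le3e^{-nt}.
\]
In particular, under H\ref{H:mass} the posterior concentrates at rate $\teps_n^2+\psi_n/n$.
\item[(b)] If H\ref{H:mass} and H\ref{H:sieve} hold and $0<c_\alpha<c_2-c_1-c_\nu$, then, with $\bar c=352(1+c_2)\log(2/\nu)$,
\[
\bP_\ps\Big(\mu\big(R_\ps>\bar c\,\eps_n^2\,\big|\,X_{1:n}\big)>e^{-c_\alpha n\teps_n^2}\Big)\to0.
\]
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Part (b) is \cite[Theorem~3]{LLV} with $\eps_n^2$ in place of $\eps_n$ and a different constant. Part (a) makes H\ref{H:sieve} unnecessary as soon as $n\teps_n^2\ge\psi_n$, which covers every rate $\teps_n=n^{-\gamma}$ with $\gamma<1/2$. Moreover, \cite{LLV} also requires $\log^2\teps_n=o(n\teps_n^2)$, which implies $(\log n)^2=o(n\teps_n^2)$. For two outcomes, their sieve condition is therefore never needed. An example at the end of Appendix~\ref{app:main} shows that the orders $\teps_n^2$ and $\eps_n^2$ cannot be lowered under these assumptions.

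The next result shows that $\psi_n$, including the constant $2$ in its exponent, measures the difficulty of the unrestricted problem.

\begin{theorem}\label{th:minimax}
Let $q\ge2$ and $0<\nu<1/q$.
\begin{itemize}
\item[(a)] For every kernel satisfying H\ref{H:low}, there is a prior, independent of $n$, such that for all $n\ge8$,
\[
\sup_{\ps\in\cP}\E_\ps\Big[\int R_\ps(\pi)\,\mu(\mathrm d\pi|X_{1:n})\Big]\le C\,\frac{\psi_n}n,
\]
where $C$ depends only on $\nu$.
\item[(b)] There are a countable set $\cV$, a kernel satisfying H\ref{H:low} and a constant $A$ such that, for all large $n$ and every estimator $\hat\pi$, possibly randomized,
\[
\sup_{\ps\in\cP}\E_\ps\big[R_\ps(\hat\pi)\big]\ge\frac{\psi_n}{n(\log n)^A}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:minimax}.
\end{proof}

The exact power of $\log n$ is not determined here, and particular kernels may allow smaller risks. The last theorem replaces H\ref{H:low} by a local condition.
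\begin{hypH}\label{H:local}
There are $\omega,\nu,\eps_0\in(0,1]$ such that every $\pi\in\Pi$ with $\sd(\ps,\pi)\le\eps_0$ is $(\omega,\nu)$-minorized.
\end{hypH}

\begin{theorem}\label{th:local}
Under H\ref{H:local}, there is a constant $C$, depending only on $(q,\omega,\nu,\eps_0)$, such that whenever $n\ge8$, $\psi_n^2/n\le t\le1/(C\log n)$ and \eqref{eq:mass} holds,
\[
\E_\ps\big[\mu(R_\ps>Ct(\log n)^2\,|\,X_{1:n})\big]\le3e^{-nt}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The extra factors in this bound are not claimed to be optimal. For the usual comparison kernels, H\ref{H:local} restricts neither the truth nor the prior.

\begin{lemma}\label{lem:link}
Let $\cV=\bR$ and $\K(x,v,w)=\mathsf k_x(v-w)$, where each $\mathsf k_x$ is continuous and positive, and $\mathsf k_a(z)\to0$ as $z\to-\infty$ for some $a\in\cX$. Then H\ref{H:local} holds for every $\ps\in\cP$, with $\Pi=\cP$.
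\end{lemma}
\begin{proof}
Let $a^m$ be the word made of $m$ letters $a$. Since $\ps$ charges a bounded interval, $p_\ps(a^m)\ge\lambda^{m+1}$ for some $\lambda>0$. Fix $m$ such that $\beta=p_\ps(a^m)-1/(m+1)!>0$, and $z_0>0$ such that $\mathsf k_a\le\beta/(4m)$ on $(-\infty,-z_0]$. If $\sd(\ps,\pi)\le\eps_0=\beta/(2\sqrt{m+1})$, then $|p_\pi(a^m)-p_\ps(a^m)|\le h_m(\ps,\pi)\le\beta/2$. Either $V_1>\dots>V_{m+1}$, or some increment $V_{i+1}-V_i$ lies in $[0,z_0]$, or some increment exceeds $z_0$. Therefore
\[
\frac1{(m+1)!}+\frac\beta2\le p_\pi(a^m)\le\frac1{(m+1)!}+m\sup_v\pi([v,v+z_0])+\frac\beta4.
\]
Some interval $I$ of length $z_0$ thus has mass at least $\omega=\beta/(8m)$. Take $\nu=\min_x\min_{|z|\le z_0}\mathsf k_x(z)$.
\end{proof}

The lemma applies to \eqref{eq:BT}, and to the model with home advantage $\alpha>0$ and tie parameter $\theta>1$ used in \cite[Section~4.2]{LLV}:
\begin{equation}\label{eq:ties}
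\mathsf k_1(z)=\varsigma\big(z+\log(\alpha/\theta)\big),\qquad\mathsf k_{-1}(z)=\varsigma\big(-z-\log(\alpha\theta)\big),\qquad\mathsf k_0=1-\mathsf k_1-\mathsf k_{-1}.
\end{equation}

\subsection{Examples of prior distributions}
\paragraph{Dirichlet process mixtures}
A prior mass bound from density estimation is now all that has to be checked.

\begin{corollary}\label{cor:mix}
Let $\teps_n\propto n^{-\gamma}(\log n)^{\gamma'}$ with $0<\gamma<1/2$, and suppose that $\mu(\KL(\ps,\pi)\le\teps_n^2)\ge e^{-cn\teps_n^2}$ for some $c$ and all large $n$. The posterior concentrates at rate $\teps_n^2$ under H\ref{H:low}, and at rate $\teps_n^2(\log n)^2$ for the kernels of Lemma~\ref{lem:link}.
\end{corollary}
\begin{proof}
By \eqref{eq:dR}, $t=(1+c)\teps_n^2$ satisfies \eqref{eq:mass}. Also $t\log n\to0$, and $t\ge\psi_n^2/n$ for large $n$. Apply Theorem~\ref{th:main}(a) or Theorem~\ref{th:local}.
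\end{proof}

For the Gaussian and Beta mixtures of \cite[Corollaries~4 and~5]{LLV}, this hypothesis is the bound quoted there from \cite{STG} and \cite{Ro}. For instance, Gaussian mixtures and a $\beta$-smooth truth give $\gamma=\beta/(2\beta+d^*)$, where $d^*\ge1$ depends on the prior on the scale. Up to logarithms, the risk bound improves from $n^{-\beta/(2\beta+d^*)}$ to $n^{-2\beta/(2\beta+d^*)}$.

\paragraph{Dirichlet processes}
Condition \eqref{eq:mass} is much weaker than H\ref{H:mass}. A discrete prior can satisfy it for a continuous truth, and no smoothness is needed.

\begin{corollary}\label{cor:dp}
Let $\cV=\bR$, let $\K$ be given by \eqref{eq:BT} or \eqref{eq:ties}, and let $\mu$ be the Dirichlet process with base measure $\alpha_0\mathcal N(0,1)$, $\alpha_0>0$. If $\int e^{c|v|}\ps(\mathrm dv)<\infty$ for some $c>0$, the posterior concentrates at rate $\psi_n^2(\log n)^2/n=n^{-1+o(1)}$. For \eqref{eq:BT}, this rate is $(\log n)^6/n$.
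\end{corollary}
\begin{proof}
Let $\cF$ be the set of functions $v\mapsto\K(a,u,v)\K(b,v,w)$, and $\|\xi\|_\cF=\sup_{f\in\cF}|\int f\,\mathrm d\xi|$. Changing the law of one hidden variable from $\pi$ to $\pi'$ changes the law of $X_{1:m}$ by at most $q^2\|\pi-\pi'\|_\cF$ in $\ell^1$. Doing this $m+1$ times gives $\sd^2(\pi,\pi')\le q^2\|\pi-\pi'\|_\cF$.

The functions of $\cF$ extend analytically to the strip $|\operatorname{Im}v|\le1$, where they are bounded by $9$. They are thus uniformly Lipschitz on $\bR$, and on each unit interval they are within $C/n$ of a polynomial of degree $k=\lceil\log_2n\rceil$. Now match moments, as in \cite{GV01}. Choose an integer $M=O(\log n)$ such that $\ps$ has mass at most $1/n$ outside $[-M,M]$, and move this mass to $0$. By Carath\'eodory's theorem, the part of the resulting measure in each unit interval can be replaced by at most $k+2$ atoms in its closure, with the same moments of order $0,\dots,k$. This gives a law $\pi'$ with $J=O(\log^2n)$ atoms in $[-M,M]$ and $\|\pi'-\ps\|_\cF\le C/n$.

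In the stick-breaking representation of $\mu$, require the first $J$ atoms to be within $1/n$ of those of $\pi'$, and the first $J$ stick proportions to be within $1/(nJ^2)$ of those of $\pi'$. Each of these $2J$ independent events has probability at least $e^{-C\log^2n}$. Together they imply $\|\pi-\pi'\|_\cF\le C/n$. Hence $\mu(\sd^2(\ps,\pi)\le C/n)\ge e^{-C\log^4n}$, and \eqref{eq:mass} holds with $t=C\psi_n^2/n$. Conclude by Lemma~\ref{lem:link} and Theorem~\ref{th:local}.
\end{proof}

\appendix

\section{Proof of Theorems~\ref{th:main} and~\ref{th:local}}

\subsection{Proof of Proposition~\ref{prop:margin}}\label{app:margin}
The observations are cut into pieces on which the likelihood ratio is bounded. Joining two pieces has a bounded cost, and the Hellinger distances control the number of pieces.

Let $\pi$ be $(\omega,\nu)$-minorized with set $I$, put $\lambda=\omega\nu$, and fix an integer $J\ge1$. Case (a) corresponds to $I=\cV$ and $\omega=J=1$. Let $\Omega_m$ be the event that $V_1,\dots,V_{m+1}$ contains no $J$ consecutive terms outside $I$. These events decrease with $m$, and $\bP_\pi(\Omega_m^c)\le(m+1)(1-\omega)^J$. For a word $x$ of length $m\ge0$, set
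\[
\tilde p(x)=\bP_\pi(X_{1:m}=x,\ \Omega_m),\qquad G(x)=\bP_\pi(X_{1:m}=x,\ V_1\in I,\ V_{m+1}\in I).
\]
Then $G\le p_\pi$ and $G(\emptyset)\ge\omega$. Restricting to $I$ the two hidden variables adjacent to a letter $a$ gives
\begin{equation}\label{eq:glue}
G(xay)\ge\nu G(x)G(y),\qquad\text{hence}\qquad\min\{G(xa),G(ax)\}\ge\lambda G(x).
\end{equation}

It follows that $G(x)\ge J^{-2}\lambda^{2J-2}\tilde p(x)$. Indeed, if $m+1<J$, then $G(x)\ge\omega\lambda^m\ge\lambda^{J-1}$. Otherwise, on $\Omega_m$, the first and last indices $i\le j$ at which $V_{1:m+1}$ visits $I$ satisfy $i\le J$ and $j\ge m+2-J$. So $\tilde p(x)$ is at most a sum of $J^2$ terms $G(x_{i:j-1})$, and $G(x)\ge\lambda^{2J-2}G(x_{i:j-1})$ for each of them by \eqref{eq:glue}.

Call a word $x$ \emph{good} if it is empty or if $\tilde p(x)\ge p_\ps(x)/4$. Every good word satisfies
\begin{equation}\label{eq:good}
\lambda^2G(x)\ge e^{-\Gamma_0}p_\ps(x),\qquad\Gamma_0=\log\big(4J^2\omega^{-1}\lambda^{-2J}\big).
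\end{equation}
Let $\tau\in\{1,2,\dots,\infty\}$ be the first $m$ such that $X_{1:m}$ is not good. The event $A=\{\tau\le m\}$ depends only on $X_{1:m}$, and
\[
\bP_\pi(A\cap\Omega_m)\le\sum_{j\le m}\bP_\pi(\tau=j,\ \Omega_j)\le\bP_\ps(A)/4.
\]
By the triangle inequality in $\ell^2$,
\[
\sqrt{\bP_\ps(A)}\le h_m(\ps,\pi)+\sqrt{\bP_\pi(A)}\le\sqrt{m+1}\,\big(\eps+(1-\omega)^{J/2}\big)+\tfrac12\sqrt{\bP_\ps(A)}.
\]
Thus $\bP_\ps(\tau+1\le u)\le\rho u$ for all $u\ge0$, where $\rho=4(\eps+(1-\omega)^{J/2})^2$. In other words, $\tau+1$ stochastically dominates $U/\rho$, with $U$ uniform on $[0,1]$.

Now work under $\bP_\ps$. Put $s_0=0$ and $s_j=s_{j-1}+\tau_j+1$, where $\tau_j$ is the time $\tau$ computed from the sequence $(X_i)_{i>s_{j-1}}$. Once a term is infinite, so are the following ones. An event that prescribes $s_1,\dots,s_j$, with $s_j=s<\infty$, depends only on $X_{1:s-1}$, so it is independent of $(X_i)_{i>s}$. Hence $s_j$ has the law of a sum of $j$ independent copies of $\tau+1$. Fix $m\ge1$ and let $N=\max\{j:s_j\le m\}$. With independent uniform variables $U_i$,
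\[
\bP_\ps(N\ge j)\le\bP(U_1+\dots+U_j\le\rho m)\le\frac{(\rho m)^j}{j!},\qquad\text{so}\qquad\E_\ps[e^N]\le\exp(e\rho m).
\]

By construction, $X_{1:m}$ consists of good words $y^1,\dots,y^{N+1}$, separated by pairs of letters and followed by at most one letter. By \eqref{eq:glue}, \eqref{eq:good} and \eqref{eq:upper},
\[
p_\pi(X_{1:m})\ge\prod_{j=1}^{N+1}\lambda^2G(y^j)\ge e^{-\Gamma_0(N+1)}\prod_{j=1}^{N+1}p_\ps(y^j)\ge e^{-\Gamma_0(N+1)}p_\ps(X_{1:m}).
\]
Therefore $\E_\ps[e^{\Lambda_m(\pi)/\Gamma_0}]\le\exp(1+e\rho m)$.

In case (a), $\Gamma_0=2\log(2/\nu)$ and $e\rho=4e\eps^2\le11\eps^2$. In case (b), take $J=\lceil2\omega^{-1}\log(e/\eps)\rceil$. Then $e\rho\le44\eps^2$ and $\Gamma_0\le C\log(e/\eps)$, and Jensen's inequality gives the first bound in \eqref{eq:margin} for every $\Gamma\ge4\Gamma_0$. In both cases, Jensen's inequality then gives $\KL_m(\ps,\pi)\le\Gamma(1+11m\eps^2)$. Divide by $m$ and let $m\to\infty$. \qed

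\subsection{Proof of Proposition~\ref{prop:entropy}}\label{app:entropy}
Fix $\pi\in\cP$. On $\mathrm L^2(\pi)$, define $T_af(v)=\int\K(a,v,w)f(w)\pi(\mathrm dw)$, and $T_x=T_{x_1}\cdots T_{x_m}$ for $x\in\cX^m$. With $\one$ the constant function,
\begin{equation}\label{eq:T}
p_\pi(x)=\langle\one,T_x\one\rangle,\qquad\sum_aT_af=\langle\one,f\rangle\one,\qquad\|T_x\|\le p_\pi(x_{2:m-1}).
\end{equation}
Here $x_{2:m-1}$ is empty for $m\le2$. The last inequality holds because the integral kernel of $T_x$ lies between $0$ and $p_\pi(x_{2:m-1})$. The first step is to find a small subspace that nearly contains the ranges of all long products.

\begin{lemma}\label{lem:space}
Let $s,k\ge1$ be integers. There is a subspace $F\subset\mathrm L^2(\pi)$ containing $\one$, of dimension at most $\Delta=4s(k+1)r^k$, such that the orthogonal projection $W$ on $F^\perp$ satisfies, for $1\le|y|\le k$,
\[
WT_y\one=WT_y^*\one=0,\qquad\max\{\|WT_y\|,\|WT_y^*\|\}\le\big(s^{-1/2}r^{-k/4}\big)^{|y|}.
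\]
\end{lemma}
\begin{proof}
The positive operator $\sum_aT_aT_a^*$ has trace $\sum_a\iint\K(a,\cdot,\cdot)^2\,\mathrm d\pi^{\otimes2}\le1$. Order its eigenvectors with positive eigenvalue by decreasing eigenvalue. Let $E_j$ be the span of the first $sr^j$ of them, or of all of them if there are fewer. Fix a letter $a_0$ and define
\[
H_0=\bR\one,\qquad H_j=E_j+\sum_{a\ne a_0}T_aH_{j-1},\qquad F_j=H_0+\dots+H_j.
\]
Let $W_j$ be the projection on $F_j^\perp$. Since $E_j\subset F_j$, one has $\|W_jT_a\|^2\le1/(sr^j)$ for $j\ge1$. The second identity in \eqref{eq:T} gives $T_aF_{j-1}\subset F_j$ for every $a$, including $a_0$. Hence $W_jT_a=W_jT_aW_{j-1}$ and, for $|y|=m\le k$,
\[
W_kT_y=(W_kT_{y_1})(W_{k-1}T_{y_2})\cdots(W_{k-m+1}T_{y_m})W_{k-m}.
\]
This operator vanishes on $\one$. Its norm is at most $s^{-m/2}r^{-mk/4}$, because $k+\dots+(k-m+1)\ge mk/2$.

By induction, $\dim H_j\le(1+sj)r^j$, so $\dim F_k\le2s(k+1)r^k$ when $r\ge2$. When $r=1$, all the $E_j$ coincide and $F_k\subset\sum_{j=0}^kT_a^j(E_1+\bR\one)$ with $a\ne a_0$, which gives the same bound. The adjoints $T_a^*$ are the operators of the kernel $\K(a,w,v)$. Repeat the construction for them, and let $F$ be the sum of the two spaces obtained.
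\end{proof}

Two ways of measuring errors are treated together. For a family $f=(f_x)_{x\in\cX^m}$ of numbers, vectors or operators, with $m\ge1$, put
\[
[f]_m=\nu^{-1}\max_x\frac{\|f_x\|}{p_\pi(x)}\quad\text{in case (a)},\qquad[f]_m=\sum_x\|f_x\|\quad\text{in case (b)}.
\]
Both are norms. Both are submultiplicative: if $\|f_{xy}\|\le\|f'_x\|\|f''_y\|$ for all $x\in\cX^m$ and $y\in\cX^{m'}$, then $[f]_{m+m'}\le[f']_m[f'']_{m'}$. In case (a), this follows from \eqref{eq:lower}. Let $B=\nu^{-3}$ in case (a) and $B=q^2$ in case (b). By \eqref{eq:T}, and \eqref{eq:lower} in case (a), one has $[1]_m\le B^m$ and $[T]_m\le B$ for all $m$.

\begin{lemma}\label{lem:reduce}
Let $k,M\ge1$ be integers and $\delta=B5^{-k}r^{-k^2/4}$, and suppose that $M\delta\le1/4$. There is a set $\mathcal Q$ of real functions on words with
\[
\log|\mathcal Q|\le Ck^3(1+k\log r)r^{2k},
\]
where $C$ depends only on $(B,q)$, such that for each $\pi\in\cP$ some $\hat p\in\mathcal Q$ satisfies $[p_\pi-\hat p]_m\le3m\delta^2$ for all $1\le m\le M$.
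\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:space} with $s=\lceil25B^2\rceil$. For $m\le k$, it gives $[WT]_m\le(r^{-k/4}/5)^m$. For $m>k$, one has $[WT]_m\le[WT]_k[T]_{m-k}\le\delta$. The same bounds hold for the family $(WT_x^*)$. Consequently,
\begin{equation}\label{eq:small}
\sum_{m=1}^M[WT]_m\le\frac14+M\delta\le\frac12,\qquad\max\{[WT\one]_m,[WT^*\one]_m\}\le\delta\quad(m\ge1).
\end{equation}

For $|x|=m\le M$, insert the projection on $F$ between consecutive factors and expand:
\[
U_x:=T_{x_1}(\mathrm{Id}-W)T_{x_2}\cdots(\mathrm{Id}-W)T_{x_m}=\sum_{j\ge0}(-1)^j\sum_{x=y^0\cdots y^j}T_{y^0}(WT_{y^1})\cdots(WT_{y^j}).
\]
The inner sum is over the factorizations of $x$ into nonempty words. Summing over the lengths of $y^1,\dots,y^j$ and using \eqref{eq:small} gives $[U]_m\le B\sum_j2^{-j}=2B$. The term $j=0$ contributes $p_\pi(x)$ to $\langle\one,U_x\one\rangle$. Since $W=W^2=W^*$, a term with $j\ge1$ contributes at most
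\[
\|WT_{y^0}^*\one\|\,\Big(\prod_{i=1}^{j-1}\|WT_{y^i}\|\Big)\,\|WT_{y^j}\one\|
\]
in absolute value. There are at most $m$ choices for $|y^0|$, and $|y^j|$ is determined by the other lengths. So \eqref{eq:small} gives
\begin{equation}\label{eq:proj}
\big[p_\pi-\langle\one,U\one\rangle\big]_m\le m\delta^2\sum_{j\ge1}2^{-(j-1)}=2m\delta^2.
\end{equation}

Let $S_a$ be the matrix of $(\mathrm{Id}-W)T_a$ on $F$, in an orthonormal basis whose first vector is $\one$, padded with zeros to size $\Delta\times\Delta$. Its entries lie in $[-1,1]$. The products $S_x$ satisfy $(S_x)_{11}=\langle\one,U_x\one\rangle$ and $[S]_m\le2B$ for $m\le M$. Put $\eta=\delta^2/(8B^3)$ and round each entry towards zero to a multiple of $\eta/\Delta$. The resulting matrices satisfy $\|\hat S_a-S_a\|\le\eta$. Expanding the product $\hat S_x$ according to the positions of the factors $\hat S_a-S_a$ gives
\[
[\hat S-S]_m\le\sum_{j=1}^m\binom mj(2B)^{j+1}(B\eta)^j=2B\big((1+2B^2\eta)^m-1\big)\le8B^3m\eta=m\delta^2,
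\]
since $2B^2m\eta\le1$. Together with \eqref{eq:proj}, this proves the error bound for $\hat p(x)=(\hat S_x)_{11}$. As $\pi$ varies, there are at most $(3\Delta/\eta)^{q\Delta^2}$ such functions, and $\log(3\Delta/\eta)\le Ck(1+k\log r)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:entropy}(b)]
Take $M=\lceil2/\eps^2\rceil$ and the least $k\ge1$ for which $\delta\le\eps^2/12$. Then $M\delta\le1/4$. If $\pi$ and $\pi'$ have the same $\hat p$, then $h_m^2(\pi,\pi')\le[p_\pi-p_{\pi'}]_m\le6m\delta^2\le m\eps^2$ for $m\le M$. For $m>M$, one has $h_m^2\le2\le m\eps^2$. Hence $\sd(\pi,\pi')\le\eps$ and $\sN(\cP,\sd,\eps)\le|\mathcal Q|$. It remains to note that $k\le\sqrt{8L/\log r}+C$ if $r\ge2$, and $k\le CL$ if $r=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:entropy}(a)]
By monotonicity, $\eps$ may be assumed small. Put $M=1+\lceil L/\nu\rceil$, and suppose that
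\begin{equation}\label{eq:rel}
|\log p_\pi(x)-\log p_{\pi'}(x)|\le2\eps\qquad\text{for all }|x|\le M.
\end{equation}
By \eqref{eq:forget}, given any finite past, the conditional log-probabilities of a letter under $\pi$ and $\pi'$ differ by at most $4\eps+2\eps/\nu\le4\eps/\nu$. By Hoeffding's lemma, two laws whose log-ratio is bounded by $u$ in absolute value have divergence at most $u^2/2$. The chain rule gives $R_\pi(\pi')\le8\eps^2/\nu^2$, so $\sd(\pi,\pi')\le3\eps/\nu$. Multiplying $\eps$ by a constant changes the claimed bound only by a constant factor. It is therefore enough to partition $\cP$ into the stated number of classes on which \eqref{eq:rel} holds.

If $r\ge2$, take $k=\lceil\sqrt{2L/\log r}\rceil$. Then $\delta^2\le B^225^{-k}\eps$ and $M=O(k^2)$. So $M\delta\le1/4$ and $3M\delta^2\le\eps$ for small $\eps$. Lemma~\ref{lem:reduce} gives $|\hat p/p_\pi-1|\le\nu\eps\le\eps/2$ on words of length $1,\dots,M$. Two laws with the same $\hat p$ thus satisfy \eqref{eq:rel}, and $\log|\mathcal Q|\le Ck^4r^{2k}\le CL^2\exp(2\sqrt{2L\log r})$.

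If $r=1$, write $\cX=\{0,1\}$. As in \cite{AGKV}, the law of $X$ is determined by the run probabilities $u_j(\pi)=p_\pi(1^j)$. Indeed, write the indicator of $\{X_i=0\}$ as $1-X_i$ and use one-dependence. For $|x|\le M$, this expresses $p_\pi(x)$ as a signed sum of at most $2^M$ products, each with at most $M$ factors among $u_1(\pi),\dots,u_M(\pi)$. Since $p_\pi(x)\ge\nu^M$, \eqref{eq:rel} holds when $\max_{j\le M}|u_j(\pi)-u_j(\pi')|\le\eps(\nu/2)^M/M$. A grid of $[0,1]^M$ with this mesh has at most $\exp(CL^2)$ cells.
\end{proof}

\subsection{End of the proof of Theorems~\ref{th:main} and~\ref{th:local}}\label{app:main}
Tests for $\sd$ are built from independent blocks, whose length depends on the alternative.

\begin{lemma}\label{lem:test}
For every kernel, every measurable $\widetilde\Pi\subset\Pi$, every $g>0$ and every $\eps>0$ with $n\eps^2\ge2$,
\[
\E_\ps\big[\mu(\sd(\ps,\cdot)>\eps\,|\,X_{1:n})\one_{D_n\ge g}\big]\le\big(\sN(\widetilde\Pi,\sd,\eps/4)+g^{-1}\big)e^{-n\eps^2/16}+g^{-1}\mu(\widetilde\Pi^c).
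\]
\end{lemma}
\begin{proof}
The following result of Le Cam and Birg\'e is used, see \cite[Appendix~D]{GV17}. If a law $P$ and a convex set $\mathcal C$ of laws on a finite set satisfy $\sum(\sqrt P-\sqrt Q)^2\ge\eta$ for all $Q\in\mathcal C$, then some test of $P$ against $\mathcal C$ based on $b$ i.i.d.\ observations has both errors at most $e^{-b\eta/2}$.

Take a minimal cover of $\widetilde\Pi$ by balls of radius $\eps/4$. In each ball that meets $\{\sd(\ps,\cdot)>\eps\}$, choose a point $\pi_1$ of this set, and then $m$ such that $h_m(\ps,\pi_1)>\eps\sqrt{m+1}$. As $h_m^2\le2$, one has $m+1\le n$. Omitting every $(m+1)$-th observation leaves $b=\lfloor n/(m+1)\rfloor\ge n/(2m+2)$ blocks of length $m$, which are i.i.d.\ under every $\bP_\pi$. Each $\pi$ in the ball satisfies $h_m(\pi,\pi_1)\le\eps\sqrt{m+1}/2$. Hellinger balls are convex, so the result above applies with $\eta=(m+1)\eps^2/4$ and gives errors at most $e^{-n\eps^2/16}$.

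Let $\Phi$ be the maximum of these tests. By Fubini's theorem, the expectation in the statement is at most $\E_\ps[\Phi]+g^{-1}\int_{\sd(\ps,\pi)>\eps}\E_\pi[1-\Phi]\,\mu(\mathrm d\pi)$. Split the integral between $\widetilde\Pi$ and its complement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
Let $\Gamma=2\log(2/\nu)$ and $A=\{\sd^2(\ps,\cdot)\le t\}$, and let $\mu_A$ be the prior conditioned on $A$. By convexity of $z\mapsto z^{-1/\Gamma}$,
\[
\big(D_n/\mu(A)\big)^{-1/\Gamma}\le\int e^{\Lambda_n(\pi)/\Gamma}\mu_A(\mathrm d\pi).
\]
Put $g=e^{-(1+13\Gamma)nt}$. Since $nt\ge1$, Markov's inequality, \eqref{eq:margin} and \eqref{eq:mass} give
\[
\bP_\ps(D_n<g)\le e^{1+11nt-13nt}\le e^{-nt}.
\]
By Proposition~\ref{prop:entropy}(a), $\log\sN(\cP,\sd,n^{-1/2})\le C_0nt$ for a constant $C_0$. Lemma~\ref{lem:test}, with $\widetilde\Pi=\Pi$ and $\eps^2=16(2+13\Gamma+C_0)t$, now gives
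\[
\E_\ps\big[\mu(\sd(\ps,\cdot)>\eps\,|\,X_{1:n})\big]\le3e^{-nt}.
\]
By \eqref{eq:margin}, $\sd(\ps,\pi)\le\eps$ implies $R_\ps(\pi)\le11\Gamma\eps^2$, which proves the bound. Under H\ref{H:mass}, \eqref{eq:dR} and \eqref{eq:tv} show that $t=(c_1+c_\nu)\teps_n^2+\psi_n/n$ satisfies \eqref{eq:mass} for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:local}]
By H\ref{H:local} and Proposition~\ref{prop:margin}(b), there is a constant $C_1$ such that \eqref{eq:margin} holds with $\Gamma=C_1\log n$, for all $\eps\in[n^{-1/2},\eps_0]$ and all $\pi\in\Pi$ with $\sd(\ps,\pi)\le\eps$. Repeat the preceding proof with this $\Gamma$ and with Proposition~\ref{prop:entropy}(b). The two radii used are $\sqrt t$ and $\eps=4\sqrt{(2+13\Gamma+C_0)t}$. Both lie in $[n^{-1/2},\eps_0]$ when $t\le1/(C\log n)$ and $C$ is large enough. Finally, $11\Gamma\eps^2\le Ct(\log n)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
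Since $R_\ps\le22\log(2/\nu)$ everywhere, only the indices $n$ with $\eps_n\le1$ need to be considered. Keeping the stated condition on $c_2$ requires a sharper lower bound on $D_n$.

Put $u=c_\nu(n+1)\teps_n^2$ and $b=\lceil\sqrt u\rceil$. Then $u\to\infty$ and $b=O(\sqrt n)$. Omit $b-1$ observations so as to leave $b$ independent blocks, with lengths $m_j\le n/b$ and $\sum_j(m_j+1)=n+1$. Let $\pi\in\sS(\teps_n)$, so that $\sd^2(\ps,\pi)\le R_\ps(\pi)\le u/(n+1)$. If $Y_j$ is the value of $\log(p_\ps/p_\pi)$ on the $j$-th block, then \eqref{eq:upper} and \eqref{eq:lower} give
\[
\Lambda_n(\pi)\le b\log(1/\nu)+\sum_jY_j,\qquad\text{and}\qquad\sum_j\E_\ps[Y_j]\le(n+1)R_\ps(\pi)\le u.
\]
For $z>0$, \eqref{eq:margin} gives $\bP_\ps(Y_j>\Gamma(1+11\sqrt u+z))\le e^{-z}$, and $\E_\ps[e^{-Y_j}]=1$ gives $\bP_\ps(Y_j<-z)\le e^{-z}$. Thus $\E_\ps[Y_j^2]=O(u)$ and $\sum_jY_j$ has variance $O(u^{3/2})$, uniformly in $\pi$. By Chebyshev's inequality, for every $\eta>0$,
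\[
\sup_{\pi\in\sS(\teps_n)}\bP_\ps\big(\Lambda_n(\pi)>(c_\nu+\eta/2)n\teps_n^2\big)\to0.
\]
By Markov's inequality, with probability tending to one, the laws $\pi$ for which this event occurs carry at most half of the prior mass of $\sS(\teps_n)$. Hence
\begin{equation}\label{eq:den}
\bP_\ps(D_n<g)\to0,\qquad g=e^{-(c_1+c_\nu+\eta)n\teps_n^2}.
\end{equation}

Choose $\eta<c_2-c_1-c_\nu-c_\alpha$. Apply Lemma~\ref{lem:test} with $\widetilde\Pi=\Pi_n$ and $\eps^2=16(1+c_2)\eps_n^2$. As $\eps/4\ge\sqrt{c_\nu}\,\eps_n$, \eqref{eq:dR}, \eqref{eq:tv} and H\ref{H:sieve} give $\sN(\Pi_n,\sd,\eps/4)\le e^{n\eps_n^2}$. The bound of the lemma is then at most $3g^{-1}e^{-c_2n\teps_n^2}=o(e^{-c_\alpha n\teps_n^2})$. Conclude by Markov's inequality, \eqref{eq:den} and Proposition~\ref{prop:margin}(a).
\end{proof}

\paragraph{Sharpness of the squared rate}
Let $\cX=\{0,1\}$, $\cV=\{1/4,3/4\}$ and $\K(1,v,w)=v$, and let $\ps$ be uniform. For $j\ge1$, define $\pi_j$ by $\pi_j(\{3/4\})=1/2+2^{-j}$, and give it prior mass proportional to $\exp(-2^{j\gamma})$, where $\gamma>0$. Then H\ref{H:low}--H\ref{H:sieve} hold with $\Pi_n=\Pi$, any $c_2$, and $\eps_n=\teps_n=n^{-1/(2+\gamma)}$. For $c>0$ and $g$ as in \eqref{eq:den},
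\[
\E_\ps\big[\mu(\sS(c\eps_n)|X_{1:n})\one_{D_n\ge g}\big]\le g^{-1}\mu(\sS(c\eps_n))\le Cg^{-1}e^{-c^{-\gamma}n\eps_n^2},
\]
which tends to zero if $c$ is small. The observations are i.i.d., and Pinsker's inequality gives $R_\ps(\pi)\ge\|\pi-\ps\|_\tv^2/2$. So the posterior mass of $\{R_\ps\le c^2\eps_n^2/2\}$ tends to zero in probability.

\section{Proof of Theorem~\ref{th:minimax}}\label{app:minimax}

\subsection{Upper bound}
The prior is built from nets, as in \cite{GGV}. For $j\ge8$, let $\mu_j$ be uniform on a minimal $j^{-1/2}$-net of $(\cP,\sd)$, and put $\mu=\sum_{j\ge8}8\mu_j/(j(j+1))$. By Proposition~\ref{prop:entropy}(a), $\mu(\sd^2(\ps,\cdot)\le1/n)\ge e^{-C\psi_n}$ for every $\ps$, with $C\ge1$. Theorem~\ref{th:main}(a) therefore applies to every $t\ge C\psi_n/n$. Integrating its conclusion over $t$ proves part (a).

\subsection{Lower bound}
If $q=2$, take $\cV=\{\nu,1-\nu\}$ and $\K(1,v,w)=v$. The observations are i.i.d.\ Bernoulli variables, and the usual two-point bound of order $1/n$ is enough. From now on $r\ge2$. The aim is to prescribe the signs of all correlations of a given length.

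\paragraph{A family of kernels}
Let $1,\phi_1,\dots,\phi_r$ be an orthonormal basis for the uniform law on $\cX$, so that $|\phi_i|\le\sqrt q$. In this section, $y$ and $z$ denote words over $\{1,\dots,r\}$. Fix $k\ge2$, put $\ell=2k+1$ and $N=r^\ell$, and let $\theta=(\theta_y)_{|y|=\ell}\in\{-1,1\}^N$. A state $v$ is a collection of signs $(v_y,v'_y)_{1\le|y|\le k}$, with the convention $v_\emptyset=v'_\emptyset=1$. The law $\pi$ of the states is uniform. With $\sgn0=0$, define for $1\le i\le r$
\[
A_i(v,w)=\sum_{j=0}^{k-1}\sgn\Big(\sum_{|y|=j}v_yw_{yi}\Big)+r^{-2k}\sum_{|y|=|z|=k}\theta_{yiz}v_yw'_z+\sum_{j=0}^{k-1}\sgn\Big(\sum_{|z|=j}v'_{iz}w'_z\Big).
\]
Then $|A_i|\le\ell$. For $0<g\le(1-q\nu)/(r\ell\sqrt q)$, the formula
\[
\K_\theta(x,v,w)=\frac1q\Big(1+g\sum_{i=1}^r\phi_i(x)A_i(v,w)\Big)
\]
therefore defines a kernel bounded below by $\nu$.

\paragraph{Law of the observations}
Write $(fA_i)(w)=\int f(v)A_i(v,w)\pi(\mathrm dv)$. Let $\lambda_j=r^{-j}\E|\Sigma_j|$, where $\Sigma_j$ is a sum of $r^j$ independent uniform signs. H\"older's inequality and $\E\Sigma_j^4\le3r^{2j}$ give $\lambda_j\ge(3r^j)^{-1/2}$. The first of the $\ell$ terms of $A_i$ equals $w_i$. The others are odd functions of disjoint groups of coordinates of $v$. Hence the coordinate functions satisfy
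\begin{align*}
v_yA_i&=\lambda_{|y|}\,w_{yi}&&(0\le|y|<k),\\
v_yA_i&=r^{-2k}\sum_{|z|=k}\theta_{yiz}w'_z&&(|y|=k),\\
v'_{i'z}A_i&=\lambda_{|z|}\one_{i=i'}\,w'_z&&(0\le|z|<k).
\end{align*}
It follows that $\one A_{y_1}\cdots A_{y_m}$ has mean zero for $1\le m<\ell$. For $m=\ell$, it is the constant $r^{-2k}\theta_y\prod_{j<k}\lambda_j^2$, after which the pattern repeats. Put
\[
\kappa=g^\ell r^{-2k}\prod_{j=0}^{k-1}\lambda_j^2,\qquad f_\theta(x_{1:\ell})=\sum_{|y|=\ell}\theta_y\prod_{j=1}^\ell\phi_{y_j}(x_j).
\]

Let $q^{-m}Z_m$ be the probability of a word $x_{1:m}$. Expand the product of the $m$ kernels over the subsets of $\{1,\dots,m\}$. Each term factorizes over the maximal runs of the subset, and vanishes unless all their lengths are multiples of $\ell$. So $Z_m$ is the sum of $\prod_I\kappa f_\theta(x_I)$ over all families of disjoint intervals $I\subset\{1,\dots,m\}$ of length $\ell$. Equivalently,
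\begin{equation}\label{eq:Z}
Z_m=1\quad(0\le m<\ell),\qquad Z_m=Z_{m-1}+\kappa f_\theta(x_{m-\ell+1:m})Z_{m-\ell}\quad(m\ge\ell).
\end{equation}

\paragraph{Choice of the parameters}
As $g$ varies, $\kappa$ takes every value in an interval $(0,\kappa_k]$, where
\[
\log\kappa_k^{-2}\le k^2\log r+C_1k\log k
\]
and $C_1$ depends only on $(q,\nu)$. Let $k_0=\sqrt{\log n/\log r}$ and $k=\lfloor k_0-C_1\log\log n/\log r\rfloor$. For large $n$, one has $k^2\log r\le kk_0\log r\le\log n-C_1k_0\log\log n$ and $k\log k\le k_0\log\log n$. Thus $\kappa_k^2\ge1/n$, and $g$ can be chosen so that $\kappa^2=1/(128n)$. For large $n$,
\begin{equation}\label{eq:N}
N\ge\frac{\exp(2\sqrt{\log r\,\log n})}{r(\log n)^{2C_1}},\qquad\kappa\|f_\theta\|_\infty\le\kappa Nq^{\ell/2}=n^{-1/2+o(1)}\le\frac1{4\ell}.
\end{equation}

Let $\cV$ be the disjoint union of these finite state spaces, with one copy for each large $n$ and each $\theta$. Let $\K$ equal the corresponding $\K_\theta$ within each copy, and $1/q$ between different copies. This single kernel satisfies H\ref{H:low}. For a given $n$, let $\pi_\theta$ be uniform on the copy indexed by $(n,\theta)$.

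\paragraph{Application of Fano's inequality}
By \eqref{eq:Z}, \eqref{eq:N} and induction on $m\ge\ell$,
\[
|Z_m/Z_{m-1}-1|\le2\kappa|f_\theta(x_{m-\ell+1:m})|\le1/(2\ell).
\]
Indeed, the bounds at earlier indices give $Z_{m-\ell}/Z_{m-1}\le(1-1/(2\ell))^{-\ell}\le2$. The conditional probability of $x_m$ given $x_{1:m-1}$ is $q^{-1}Z_m/Z_{m-1}$. Any $\ell-1$ consecutive observations are uniformly distributed, and $f_\theta^2$ has mean $N$ under the uniform law. Bound each conditional Kullback-Leibler divergence by the $\chi^2$ divergence. The chain rule then gives
\[
\KL\big(\bP_{\pi_\theta}(X_{1:n}\in\cdot),\ \mathrm{Unif}(\cX^n)\big)\le4n\kappa^2N=N/32.
\]

By the Varshamov-Gilbert bound, there are at least $e^{N/8}$ vectors $\theta$ with pairwise Hamming distances at least $N/4$. For two of them, $(f_\theta-f_{\theta'})^2$ has mean at least $N$ under the uniform law. Since $Z_\ell=1+\kappa f_\theta\le2$,
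\[
\sd^2(\pi_\theta,\pi_{\theta'})\ge\frac{h_\ell^2(\pi_\theta,\pi_{\theta'})}{\ell+1}\ge\frac{\kappa^2N}{8(\ell+1)}.
\]
By Fano's inequality, every rule for recovering $\theta$ in this set has average error probability at least $1-(N/32+\log2)/(N/8)$, which exceeds $1/2$ for large $n$. Apply this to the rule that selects the $\pi_\theta$ nearest to $\hat\pi$. With \eqref{eq:dR}, it gives
\[
\max_\theta\E_{\pi_\theta}\big[R_{\pi_\theta}(\hat\pi)\big]\ge\max_\theta\E_{\pi_\theta}\big[\sd^2(\pi_\theta,\hat\pi)\big]\ge\frac{\kappa^2N}{64(\ell+1)}.
\]
Part (b) follows from \eqref{eq:N}, since $\kappa^2=1/(128n)$ and $\ell=O(\sqrt{\log n})$. \qed

\end{document}
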